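\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{bsp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}

\title{Characterizing Laws via Distance Distributions\\ in Doubling Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betken, Marjanovic and Proksch showed that two densities coincide once their within- and between-sample distance distributions do. They require a volume-regular distance $h$, and both densities must be square-integrable with a weight, Lebesgue differentiable and of bounded centered oscillation. We prove the characterization, with no reference measure and no densities, on every separable metric space whose $R$-balls contain at most $A(R/r)^\alpha$ points that are $r$-separated. One of the two laws is arbitrary. The other need only satisfy $\Prob(h(X_1,X_2)<t)=o(t^{\alpha-\eta})$ along a sequence $t\to0$, where $\eta=c_\alpha/A$. The order $1/A$ is optimal. Thus, for every volume-regular doubling metric, the characterization extends to $L^p$-densities for some $p<2$. The same estimate shows that one negative moment of the distance separates all laws for which it is finite, and it gives stability bounds that need no smoothness. For distances that are not doubling metrics we also weaken the earlier hypotheses. Counterexamples show that the polynomial gain is lost without symmetry, and that square-integrability is the exact limit without doubling.
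\end{abstract}

\noindent\textit{Keywords}: interpoint distance distribution, two-sample problem, doubling metric space, correlation dimension, Riesz energy

\section{Introduction}\label{sec:intro}

Many two-sample procedures see the data only through pairwise distances. Examples are the energy test \cite{SR04}, kernel tests with radial kernels \cite{GBR12}, the test of Montero-Manso and Vilar \cite{MMV19} and the averaged Wilcoxon test \cite{BMP24}. Let $X_1,X_2,X_3$ have law $\mu$ and $Y_1,Y_2,Y_3$ law $\nu$, all six being independent, and let $h$ be a distance. Consistency of these procedures rests on the equivalence
\begin{equation}\label{eq:char}
\mu=\nu\qquad\Longleftrightarrow\qquad h(X_1,X_2)\eqd h(Y_1,Y_2)\eqd h(X_3,Y_3),
\end{equation}
in which only the implication from right to left needs proof. Maa, Pearl and Bartoszy\'nski \cite{MPB96} established it for discrete laws and, under a Lebesgue point condition, for square-integrable densities and homogeneous translation-invariant distances on $\R^k$.

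Betken, Marjanovic and Proksch \cite{BMP25} removed the invariance assumptions. Write $B_t(x)=\{y:h(x,y)<t\}$, and let $\Phi(x,t)$ be the Lebesgue measure of this ball. They call $h$ \emph{volume-regular} if $\Phi(x,t)\to0$ as $t\to0$ and there are a point $\xi$, a measurable function $\delta>0$ and constants $c,C,\epsilon>0$ such that, with $v(t)=\Phi(\xi,t)$,
\begin{equation}\label{eq:volreg}
0<c\,\delta(x)v(t)\le\Phi(x,t)\le C\,\delta(x)v(t)<\infty\qquad\text{for a.e. $x$ and all }0<t\le\epsilon .
\end{equation}

\begin{Theorem}[Theorem 3 in \cite{BMP25}]\label{thm:BMP}
Let $h:\R^k\times\R^k\to[0,\infty)$ be volume-regular and vanish exactly on the diagonal. Let $\mu,\nu$ have densities $f,g$. Assume for both $\phi=f$ and $\phi=g$ that
\begin{enumerate}
\item[\textbf{(L)}] $\Phi(x,t)^{-1}\int_{B_t(x)}|\phi(y)-\phi(x)|\,dy\to0$ as $t\to0$, for a.e.\ $x$,
\item[\textbf{(O)}] these averages are bounded uniformly in small $t$ and a.e.\ $x$,
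\item[\textbf{(I)}] $\phi\,\delta$ and $\phi^2\delta$ are integrable.
\end{enumerate}
Then \eqref{eq:char} holds.
\end{Theorem}

Let $F_{XX}(t)=\Prob(h(X_1,X_2)<t)$, and define $F_{YY}$ and $F_{XY}$ likewise. The proofs for densities in \cite{MPB96,BMP25} divide these functions by $v(t)$ and let $t\to0$. The quotient $F_{XX}(t)/v(t)$ is then comparable to $\int f^2\delta$, so the method stops at square-integrable densities. Arbitrary laws can be treated when some function of $h$ is a suitable positive definite kernel, as in spaces of strong negative type \cite{Lyo13}, but this is a special property of the metric. Some restriction is unavoidable. Davies \cite{Dav71} constructed distinct laws on a compact metric space that agree on all balls, and their three distance distributions coincide; see \cite{vD26} for recent work on when balls determine measures.

We show that for metrics of finite dimension the square-integrability barrier can always be passed. Suppose that $R$-balls contain at most $A(R/r)^\alpha$ points at mutual distances at least $r$. Our main result, Theorem \ref{thm:main}, gives \eqref{eq:char} for \emph{every} Borel probability measure $\nu$ as soon as
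\begin{equation}\label{eq:introcond}
\liminf_{t\to0}\frac{F_{XX}(t)}{t^{\alpha-\eta_0}}=0,\qquad \eta_0=\frac{1}{4000\cdot 64^{\alpha}A}.
\end{equation}
This condition involves only an observable distance distribution. It allows $F_{XX}(t)/t^\alpha$ to diverge polynomially, and so it admits singular laws. For fixed $\alpha$, the order $1/A$ of $\eta_0$ cannot be improved (Theorem \ref{thm:sharp}). In the setting of Theorem \ref{thm:BMP}, with $h$ a metric and $v$ doubling, all conditions on $f$ and $g$ reduce to $\int f^p\delta^{p-1}<\infty$ for one $p$ in an interval $(p_0,2]$. For arbitrary distances we prove a second criterion, Theorem \ref{thm:general}, which contains Theorem \ref{thm:BMP}.

The proof of the main result cancels the positive part of $\mu-\nu$ against the negative part, starting with the closest pairs. The mass that survives up to scale $t$ contributes positively at that scale. The cancelled mass produces errors, but each piece is cancelled only once, and this makes the errors small on average over the scales.

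Several ingredients have precedents. The packing condition is that of Assouad \cite{Ass83}. Matching closest pairs first is a classical device; see, for example, \cite{HPPS09}. Comparisons of small-distance probabilities like those of Lemma \ref{lem:comp} appear for random vectors in \cite{AY95}. Our result implies that $h^{-s}$ is conditionally positive definite for $s$ near $\alpha$. For norms on $\R^k$ this is known, by Fourier analysis, for all $s>0$ in the larger range $[k-3,k)$ \cite[Chapter 4]{Kol05}. On spaces of homogeneous type, Gatto, Segovia and V\'agi \cite{GSV96} proved the related fact that a fractional integral of small order, composed with a fractional derivative of the same order, is invertible. They first replace the distance by a specially adapted quasi-distance, which is not possible in \eqref{eq:char}.

Section \ref{sec:gen} contains the main theorem, its corollaries and the criterion for general distances. Section \ref{sec:ex} treats specific distances and constructs the counterexamples. Section \ref{sec:concl} lists what remains open.

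\section{Generalization}\label{sec:gen}

We replace volume-regularity by a one-sided condition that involves no measure. A set is \emph{$r$-separated} if its points have mutual distances at least $r$.

\begin{Def}[Packing-regular metric]\label{def:pack}
Let $A,D\ge1$ and $\epsilon>0$, and let $v:(0,\epsilon]\to(0,\infty)$ be nondecreasing with $v(t)\le Dv(t/2)$. A separable metric space $(S,h)$ is \emph{packing-regular} with these data if, for $0<r\le R\le\epsilon$, every $r$-separated subset of a ball $B_R(x)$ has at most $A\,v(R)/v(r)$ points.
\end{Def}

The main case is $v(t)=t^\alpha$ and $D=2^\alpha$. Every doubling metric space satisfies this for some $A$ and $\alpha$. The condition persists when $\epsilon$ is decreased. We measure the difference of two laws as follows.

\begin{Def}[Local Lipschitz norm]
For a finite signed Borel measure $\sigma$ and $R>0$, let $\|\sigma\|_R$ be the supremum of $|\int\phi\,d\sigma|$ over all $(1/R)$-Lipschitz functions $\phi:S\to[-1,1]$ that vanish outside some ball of radius $R$.
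\end{Def}

If $\|\sigma\|_R=0$, then $\sigma=0$. Indeed, the indicator of an open subset of an $R$-ball is an increasing limit of multiples of such functions, and countably many $R$-balls cover $S$. If $S$ has diameter less than $R$, then $R\|\mu-\nu\|_R$ is the Wasserstein distance $W_1(\mu,\nu)$.

For finite positive Borel measures put
\[
I_t(\rho,\rho')=(\rho\otimes\rho')\{h<t\},\qquad I_t(\rho)=I_t(\rho,\rho).
\]

\begin{Lemma}\label{lem:comp}
Let $(S,h)$ be packing-regular.
\begin{enumerate}
\item[(a)] $I_t(\rho,\rho')\le2\sqrt{I_{2t}(\rho)I_{2t}(\rho')}$ for all $t>0$.
\item[(b)] $I_R(\rho)/v(R)\le AD^2\,I_r(\rho)/v(r)$ for $0<r\le R\le\epsilon/2$.
\item[(c)] $\rho(B_R(x))^2/v(R)\le AD\,I_r(\rho)/v(r)$ for $0<r\le R\le\epsilon$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof.}
(a) Let $U=\{x:\rho'(B_t(x))\le\rho(B_{2t}(x))\}$ and $V=\{y:\rho(B_t(y))\le\rho'(B_{2t}(y))\}$. If $h(x,y)<t$ and $x\notin U$, then
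\[
\rho(B_t(y))\le\rho(B_{2t}(x))<\rho'(B_t(x))\le\rho'(B_{2t}(y)),
\]
so $y\in V$. Hence
\[
I_t(\rho,\rho')\le\int_U\rho'(B_t(x))\,d\rho(x)+\int_V\rho(B_t(y))\,d\rho'(y)\le I_{2t}(\rho)+I_{2t}(\rho').
\]
Apply this to $a\rho$ and $\rho'/a$, and take the infimum over $a>0$.

(b) Take a maximal $r/2$-separated set $\{z_n\}$ and a Borel partition of $S$ into sets $Q_n\subset B_{r/2}(z_n)$. Then $\sum_n\rho(Q_n)^2\le I_r(\rho)$. If $Q_n\times Q_m$ meets $\{h<R\}$, then $h(z_n,z_m)<2R$. For each $n$ this holds for at most $Av(2R)/v(r/2)\le AD^2v(R)/v(r)$ indices $m$. Now use $2\rho(Q_n)\rho(Q_m)\le\rho(Q_n)^2+\rho(Q_m)^2$.

(c) The same construction inside $B_R(x)$ gives a partition of this ball into at most $ADv(R)/v(r)$ sets with $\sum_n\rho(Q_n)^2\le I_r(\rho)$. Apply the Cauchy--Schwarz inequality. \qed

\begin{Lemma}\label{lem:match}
Let $\rho,\rho'$ be finite positive measures on a separable metric space, and let $t>0$. There is a positive measure $\pi$ on $\{h<t\}$ whose marginals satisfy $\pi^1\le\rho$, $\pi^2\le\rho'$ and $I_t(\rho-\pi^1,\rho'-\pi^2)=0$.
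\end{Lemma}

\noindent\textbf{Proof.}
Write the open set $\{h<t\}$ as a countable union of open rectangles $U_n\times V_n$, and start from $\pi=0$. At step $n$, let $a=\rho-\pi^1$ and $b=\rho'-\pi^2$ be the current remainders. If $a(U_n)b(V_n)>0$, add
\[
\frac{a|_{U_n}\otimes b|_{V_n}}{\max\{a(U_n),b(V_n)\}}
\]
to $\pi$. The new remainders are positive measures, and their product vanishes on $U_n\times V_n$. Since the remainders only decrease, the limit has the required properties. \qed

\medskip
For Borel probability measures $\mu,\nu$ we put $\sigma=\mu-\nu$ and
\[
G=F_{XX}+F_{YY}-2F_{XY},\qquad \bar G(t)=\frac1t\int_0^tG(u)\,du,\qquad H(t)=I_t(|\sigma|).
\]
If $h$ is symmetric, then $G(t)=(\sigma\otimes\sigma)\{h<t\}$, and therefore
\begin{equation}\label{eq:tent}
\bar G(t)=\iint\Bigl(1-\frac{h(x,y)}t\Bigr)_+d\sigma(x)\,d\sigma(y),\qquad |\bar G|\le H\le F_{XX}+F_{YY}+2F_{XY}.
\end{equation}

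\begin{Theorem}\label{thm:main}
Let $(S,h)$ be packing-regular, let $\eta_0=1/(4000AD^6)$, and let $\mu,\nu$ be Borel probability measures on $S$.
\begin{enumerate}
\item[(a)] If $\liminf_{t\to0}t^{\eta_0}F_{XX}(t)/v(t)=0$, then
\[
\mu=\nu\qquad\Longleftrightarrow\qquad h(X_1,X_2)\eqd h(Y_1,Y_2)\eqd h(X_3,Y_3).
\]
\item[(b)] If $\liminf_{t\to0}t^{\eta_0}H(t)/v(t)=0$ and $G(t)\le0$ for all small $t$, then $\mu=\nu$.
\item[(c)] Let $0\le\eta\le\eta_0$ and $t_j=2^{-j-2}\epsilon$. With no assumption on $\mu$ and $\nu$, for all integers $0\le n\le J$,
\begin{equation}\label{eq:main}
\frac{t_n^\eta\,\|\mu-\nu\|_{4t_n}^2}{8AD^2\,v(4t_n)}\le\sum_{i=0}^J\frac{t_i^\eta\,\bar G(t_i)}{v(t_i)}+501AD^5\,\frac{t_J^\eta\,H(t_{J+2})}{v(t_{J+2})}.
\end{equation}
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof.}
We prove (c) in five steps and then deduce (b) and (a).

\medskip\noindent\emph{Step 1: Cancellation from small to large scales.}
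Let $\mu_{J+1}$ and $\nu_{J+1}$ be the positive and negative parts of $\sigma$. For $j=J,J-1,\dots,0$, apply Lemma \ref{lem:match} to $\mu_{j+1},\nu_{j+1}$ and $t_j$. This gives a measure $\pi_j$ on $\{h<t_j\}$ and remainders $\mu_j=\mu_{j+1}-\pi_j^1$ and $\nu_j=\nu_{j+1}-\pi_j^2$ with
\begin{equation}\label{eq:sep}
I_{t_j}(\mu_j,\nu_j)=0 .
\end{equation}
Set $\mu_j=\nu_j=0$ for $j<0$, and define
\[
\sigma_j=\mu_j-\nu_j,\qquad \rho_j=\mu_j+\nu_j,\qquad \tau_j=\sigma_{j+1}-\sigma_j,\qquad \omega_j=\rho_{j+1}-\rho_j\ge0 .
\]
Thus $\sigma_{J+1}=\sigma$ and $\rho_{J+1}=|\sigma|$. For $0\le j\le J$ we have $\tau_j=\pi_j^1-\pi_j^2$ and $\omega_j=\pi_j^1+\pi_j^2$. We measure the surviving and the cancelled mass by
\[
p_i=\frac{I_{t_{i+1}}(\rho_i)}{v(t_{i+1})}\quad(0\le i\le J+1),\qquad
d_l=\max_{-1\le m\le l+1}\frac{I_{t_m}(\omega_l)}{v(t_m)}\quad(-1\le l\le J),
\]
with $p_i=0$ for $i<0$ and $d_l=0$ for $l<-1$. Finally, put
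\[
q=2^{-\eta},\qquad P=\sum_{i=0}^Jq^ip_i,\qquad W=\sum_{l=-1}^Jq^ld_l .
\]

\medskip\noindent\emph{Step 2: The cancelled mass is small on average.}
Let $0\le N\le J+1$. For $l<N$, Lemma \ref{lem:comp}(b) gives $d_l\le AD^2I_{t_{N+1}}(\omega_l)/v(t_{N+1})$. The measures $\omega_l$ with $l<N$ are positive and add up to $\rho_N$, so $\sum_{l<N}I_t(\omega_l)\le I_t(\rho_N)$ for every $t$. Hence
\[
T_N:=\sum_{l<N}d_l\le AD^2p_N .
\]
Summation by parts and $q^{-1}-1\le\eta$ now give
\begin{equation}\label{eq:W}
W=\sum_{N=0}^J(q^{N-1}-q^N)T_N+q^JT_{J+1}\le AD^2\bigl(\eta P+q^Jp_{J+1}\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: A lower bound at one scale.}
Fix $0\le i\le J$. Let $K=(1-h/t_i)_+$, and write $\langle a,b\rangle=\iint K\,da\,db$ for signed measures $a,b$. By \eqref{eq:tent} and the symmetry of $K$,
\[
\bar G(t_i)=\langle\sigma,\sigma\rangle=\langle\sigma_i,\sigma_i\rangle+\sum_{j=i}^J\langle\tau_j,\sigma_j+\sigma_{j+1}\rangle .
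\]
By \eqref{eq:sep} we have $\langle\mu_i,\nu_i\rangle=0$, so
\[
\langle\sigma_i,\sigma_i\rangle=\langle\rho_i,\rho_i\rangle\ge\tfrac12I_{t_{i+1}}(\rho_i)\ge\frac{v(t_i)\,p_i}{2D}.
\]
If $h(x,y)<t_j$, the triangle inequality gives
\[
|K(x,z)-K(y,z)|\le2^{i-j}\bigl(\I\{h(x,z)<t_i\}+\I\{h(y,z)<t_i\}\bigr).
\]
We integrate in $(x,y)$ against $\pi_j$ and in $z$ against $|\sigma_j+\sigma_{j+1}|\le2\rho_{j+1}$, and obtain
\[
|\langle\tau_j,\sigma_j+\sigma_{j+1}\rangle|\le2\cdot2^{i-j}I_{t_i}(\omega_j,\rho_{j+1}).
\]
Now write $\rho_{j+1}=\rho_{i-2}+\sum_{l=i-2}^j\omega_l$ and apply Lemma \ref{lem:comp}(a) to each summand. By definition,
\[
I_{t_{i-1}}(\rho_{i-2})=v(t_{i-1})p_{i-2},\qquad I_{t_{i-1}}(\omega_l)\le v(t_{i-1})d_l\quad(l\ge i-2).
\]
Since $v(t_{i-1})\le Dv(t_i)$, we arrive at
\begin{equation}\label{eq:onescale}
\frac{\bar G(t_i)}{v(t_i)}\ge\frac{p_i}{2D}-E_i,\qquad
E_i=4D\sum_{j=i}^J2^{i-j}\sqrt{d_j}\Bigl(\sqrt{p_{i-2}}+\sum_{l=i-2}^j\sqrt{d_l}\Bigr).
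\end{equation}

\medskip\noindent\emph{Step 4: Summation over the scales.}
Write $j=i+m$. Since $\eta\le1/2$, we have $2^{-m}q^i\le2^{-m/2}q^{j/2}q^{l/2}$ for every $l\le j$. For fixed $m$ there are $m+3$ values of $l-i$ in \eqref{eq:onescale}. The Cauchy--Schwarz inequality in $i$ therefore yields
\begin{align*}
\sum_{i=0}^Jq^iE_i&\le4D\sum_{m\ge0}2^{-m/2}\bigl(\sqrt{PW}+(m+3)W\bigr)\\
&\le14D\sqrt{PW}+74DW\le\frac P{8D}+500D^3W .
\end{align*}
The last step uses $14D\sqrt{PW}\le P/(8D)+392D^3W$. We insert \eqref{eq:W} and use $500AD^5\eta\le1/(8D)$. Together with \eqref{eq:onescale}, this gives
\begin{equation}\label{eq:coercive}
\sum_{i=0}^Jq^i\frac{\bar G(t_i)}{v(t_i)}+501AD^5q^Jp_{J+1}\ge\frac{P+q^Jp_{J+1}}{4D}.
\end{equation}

\medskip\noindent\emph{Step 5: The surviving mass controls $\sigma$.}
Let $R=4t_n$, and let $\phi$ be as in the definition of $\|\sigma\|_R$, vanishing outside the $R$-ball $B$. For $n\le j\le J$,
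\[
\Bigl|\int\phi\,d\tau_j\Bigr|\le\int|\phi(x)-\phi(y)|\,d\pi_j(x,y)\le\frac{t_j}R\,\omega_j(B)\le2^{n-j-1}\rho_{j+1}(B).
\]
Since $\sigma=\sigma_n+\sum_{j=n}^J\tau_j$, Lemma \ref{lem:comp}(c) gives
\[
\Bigl|\int\phi\,d\sigma\Bigr|\le\sum_{i=n}^{J+1}2^{n-i}\rho_i(B)\le\sqrt{ADv(R)}\sum_{i=n}^{J+1}2^{n-i}\sqrt{p_i}.
\]
By the Cauchy--Schwarz inequality and $\sum_{i\ge n}4^{n-i}q^{-i}\le2q^{-n}$,
\[
q^n\|\sigma\|_R^2\le2ADv(R)\bigl(P+q^Jp_{J+1}\bigr).
\]
Combine this with \eqref{eq:coercive} and multiply by $t_0^\eta$. As $p_{J+1}=H(t_{J+2})/v(t_{J+2})$, we obtain \eqref{eq:main}.

\medskip\noindent\emph{Proof of (b) and (a).}
For (b), decrease $\epsilon$ so that $G\le0$ on $(0,\epsilon]$, and take $\eta=\eta_0$ and $n=0$. The sum in \eqref{eq:main} is then nonpositive. For $t_{J+2}\le t<t_{J+1}$ we have
\[
\frac{t_J^\eta H(t_{J+2})}{v(t_{J+2})}\le4D\,\frac{t^\eta H(t)}{v(t)},
\]
so the last term of \eqref{eq:main} tends to zero along a sequence of values of $J$. Hence $\|\sigma\|_\epsilon=0$ and $\mu=\nu$. For (a), equality of the three distributions gives $G=0$ and, by \eqref{eq:tent}, $H\le4F_{XX}$. So (b) applies. \qed

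\begin{Remark}
Part (a) can be read as an alternative. If the three distance distributions agree, then either $\mu=\nu$, or their common distribution function is at least $c\,t^{-\eta_0}v(t)$ for some $c>0$ and all small $t$. Part (b) restricts only $|\mu-\nu|$, so the two laws may share an arbitrary common component. It also replaces the two equalities in \eqref{eq:char} by one inequality near zero.
\end{Remark}

We now return to the setting of Theorem \ref{thm:BMP}. Already for $p=2$, the next result removes (L), (O) and three of the four conditions in (I).

\begin{cor}\label{cor:Lp}
Let $h$ be a Borel measurable metric on an open set $\Omega\subset\R^k$. Suppose that \eqref{eq:volreg} holds at all points of a Borel set $S\subset\Omega$ of full measure, and that $v(t)\le Dv(t/2)$ for $t\le\epsilon$. There is $p_0\in(1,2)$, depending only on $C/c$ and $D$, with the following property. If $\mu$ has a density $f$ with
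\[
\int f^p\delta^{p-1}\,dx<\infty\qquad\text{for some }p\in(p_0,2],
\]
then \eqref{eq:char} holds for every Borel probability measure $\nu$ on $S$, in particular for every $\nu$ with a density.
\end{cor}

\noindent\textbf{Proof.}
Put $L=CD/c$. If $x,y\in S$ and $h(x,y)<\epsilon/2$, then $B_{\epsilon/2}(x)\subset B_\epsilon(y)$, so $\delta(x)\le L\delta(y)$. Let $r\le R\le\epsilon/2$, and let $y_1,\dots,y_N\in S\cap B_R(x)$ be $r$-separated. The balls $B_{r/2}(y_i)$ are disjoint and lie in $B_{2R}(x)$. Comparing volumes gives $N\le L^2D\,v(R)/v(r)$. Since balls have positive volume, separated sets are countable, and $(S,h)$ is separable. It is thus packing-regular with $A=L^2D$.

The Borel sets of $(S,h)$ are the usual ones. Indeed, they are generated by countably many $h$-balls, and countably many Borel sets that separate the points of a standard Borel space generate its $\sigma$-algebra \cite[Section 14]{Kec95}.

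Let $dm=dx/\delta(x)$ on $S$. Then $m(B_t(x))\le LCv(t)$ for $t\le\epsilon/2$. The operator with kernel $\I\{h<t\}$ has norm at most $1$ from $L^1(m)$ to $L^\infty(m)$, and at most $LCv(t)$ on $L^2(m)$ by Schur's test. Since $d\mu=f\delta\,dm$, the Riesz--Thorin theorem gives
\begin{equation}\label{eq:young}
F_{XX}(t)\le\bigl(LCv(t)\bigr)^{2-2/p}\Bigl(\int f^p\delta^{p-1}dx\Bigr)^{2/p}.
\end{equation}
Doubling implies $v(t)\ge c't^{\log_2D}$ for some $c'>0$. Hence Theorem \ref{thm:main}(a) applies whenever $(2/p-1)\log_2D<\eta_0$. \qed

\medskip
Inequality \eqref{eq:main} also shows that one moment of the three distances suffices. This gives an analogue of the energy distance that does not require negative type.

\begin{cor}\label{cor:riesz}
Let $(S,h)$ be packing-regular with $v(t)=t^\alpha$, $D=2^\alpha$ and the same $A$ for every $\epsilon>0$. Let $0<s<\alpha$ with $s\ge\alpha-\eta_0$. If $\E\,h(X_1,X_2)^{-s}$ and $\E\,h(Y_1,Y_2)^{-s}$ are finite, then so is $\E\,h(X_3,Y_3)^{-s}$, and for every $R>0$
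\[
\E\,h(X_1,X_2)^{-s}+\E\,h(Y_1,Y_2)^{-s}-2\,\E\,h(X_3,Y_3)^{-s}\ge c\,R^{-s}\|\mu-\nu\|_R^2 ,
\]
where $c=c(A,\alpha,s)>0$. In particular, the left side vanishes only if $\mu=\nu$.
\end{cor}

\noindent\textbf{Proof.}
Lemma \ref{lem:comp}(a) gives $F_{XY}(t)\le F_{XX}(2t)+F_{YY}(2t)$. So the mixed moment is finite, and
\begin{equation}\label{eq:H}
H(t)\le3F_{XX}(2t)+3F_{YY}(2t).
\end{equation}
Hence $\int_0^\infty t^{-s-1}H(t)\,dt<\infty$. As $H$ is nondecreasing, it follows that $H(t)=o(t^s)$ and that the sums and integrals below converge absolutely. Let $R\le R'\le2R$, so that $\|\sigma\|_{R'}\ge\frac12\|\sigma\|_R$. Apply \eqref{eq:main} with $\eta=\alpha-s$ and $\epsilon=2^nR'$. Letting $J\to\infty$ and then $n\to\infty$, we find
\[
\sum_{i\in\mathbb Z}(2^iR')^{-s}\,\bar G(2^iR')\ge c'R^{-s}\|\sigma\|_R^2 .
\]
Integrate over $R'\in[R,2R]$ against $dR'/R'$. By \eqref{eq:tent}, the left side becomes
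\[
\int_0^\infty t^{-s-1}\bar G(t)\,dt=\frac1{s(s+1)}\iint h^{-s}\,d\sigma\,d\sigma ,
\]
which proves the claim. \qed

\medskip
Next we consider stability. As in \cite{BMP25}, let
\[
\Delta_K=\sup_t|F_{XX}(t)-F_{XY}(t)|+\sup_t|F_{YY}(t)-F_{XY}(t)|.
\]
The rate in \cite[Corollary 3]{BMP25} is for the $L^2$-norm and requires H\"older continuous densities. In our weaker norm, no smoothness is needed.

\begin{cor}\label{cor:stab}
Let $(S,h)$ be packing-regular with $v(t)=t^\alpha$, and let $0<s<\alpha$ with $s\ge\alpha-\eta_0$. Suppose that $F_{XX}(t),F_{YY}(t)\le Mt^\beta$ for all $t>0$, where $\beta>s$. Then
\[
\|\mu-\nu\|_\epsilon^2\le C\,\Delta_K^{1-s/\beta},
\]
where $C$ depends only on $M,\beta,s$ and the data of Definition \ref{def:pack}.
\end{cor}

\noindent\textbf{Proof.}
We have $|\bar G|\le\Delta_K\le2$. By \eqref{eq:H} and \eqref{eq:main} with $n=0$ and $\eta=\alpha-s$,
\[
\|\sigma\|_\epsilon^2\le C'\,2^{sJ}\bigl(\Delta_K+2^{-\beta J}\bigr)\qquad\text{for all }J\ge0 .
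\]
Choose $J$ with $2^{-J-1}<(\Delta_K/2)^{1/\beta}\le2^{-J}$, or let $J\to\infty$ if $\Delta_K=0$. \qed

\medskip
Theorem \ref{thm:BMP} also covers distances that are not doubling metrics. For these we refine the argument of \cite{BMP25}. Let $\Phi^*(x,t)$ denote the volume of the reversed ball $\{y:h(y,x)<t\}$.

\begin{Theorem}\label{thm:general}
Let $\Omega\subset\R^k$ be open, let $h:\Omega\times\Omega\to[0,\infty)$ be Borel, and let $v$ be a positive function. Suppose that, for a.e.\ $x$, $\Phi(x,t)$ is finite for small $t$ and $\liminf_{t\to0}\Phi(x,t)/v(t)>0$. Let $\mu,\nu$ have densities $f,g$, and put $\rho=\mu+\nu$ and $\psi_t(x)=\rho(B_t(x))/v(t)$. Then \eqref{eq:char} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Along some sequence $t\to0$, condition \textup{(L)} holds for $f$ and $g$, and the functions $\psi_t$ are uniformly integrable with respect to $\rho$.
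\item[(b)] For a measurable $\delta>0$, we have $\Phi(x,t),\Phi^*(x,t)\le\delta(x)v(t)$ for a.e.\ $x$ and all $t\le\epsilon$, and $\int(f^2+g^2)\delta\,dx<\infty$. In addition, either \textup{(L)} holds, or $\delta$ is locally integrable and $\sup_{y\in B_t(x)}|y-x|\to0$ for a.e.\ $x$.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Proof.}
(a) All limits are taken along the given sequence. Let $u=f+g$ and $w=f/u$ on $\{u>0\}$, and put
\[
e_t(x)=\frac1{\rho(B_t(x))}\int_{B_t(x)}|w(y)-w(x)|\,d\rho(y)\in[0,1],
\]
with $0/0=0$. By (L), $\rho(B_t(x))/\Phi(x,t)\to u(x)>0$ for $\rho$-a.e.\ $x$. Moreover,
\[
|w(y)-w(x)|\,u(y)\le|f(y)-f(x)|+|u(y)-u(x)|.
\]
Hence $\liminf\psi_t>0$ and $e_t\to0$, both $\rho$-a.e. Uniform integrability gives $\int e_t\psi_t\,d\rho\to0$. Up to errors bounded by this integral, $F_{XX}/v$, $F_{YY}/v$ and $F_{XY}/v$ are the integrals of $w^2$, $(1-w)^2$ and $w(1-w)$ against $\psi_t\,d\rho$. Therefore
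\[
\frac{G(t)}{v(t)}=\int(2w-1)^2\psi_t\,d\rho+o(1).
\]
If $G=0$, Fatou's lemma gives $w=1/2$ $\rho$-a.e., that is, $f=g$ a.e.

(b) For a Borel set $E$, the Cauchy--Schwarz inequality on $\{h<t\}$ gives
\[
\Bigl(\int_E\psi_t\,d\rho\Bigr)^2\le\int_Eu\delta\,d\rho\cdot\int u\delta\,d\rho .
\]
Since $u\delta\in L^1(\rho)$, the $\psi_t$ are uniformly integrable. It remains to obtain (L) along a sequence under the second alternative. For a compact set $E\subset\Omega$, consider the seminorms
\[
N_t(\phi)=\Bigl(\int_E\frac1{v(t)}\int_{B_t(x)}|\phi(y)-\phi(x)|^2\,dy\,dx\Bigr)^{1/2}\le2\|\phi\|_{L^2(\delta\,dx)} .
\]
By dominated convergence, $N_t(\phi)\to0$ for $\phi\in C_c(\Omega)$. These functions are dense in $L^2(\delta\,dx)$, so $N_t(f)$ and $N_t(g)$ tend to zero as well. Exhausting $\Omega$ by compact sets, we find a sequence along which the integrands of the outer integral tend to zero a.e. As $\liminf\Phi/v>0$, Jensen's inequality gives (L) along this sequence. \qed

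\begin{Remark}
Case (a) contains Theorem \ref{thm:BMP}. Indeed, (O) and \eqref{eq:volreg} give $\psi_t\le C'(f+g+1)\delta$, which is $\rho$-integrable by (I). Case (b) shows that (O) and the integrability of $f\delta$ and $g\delta$ are superfluous for every symmetric $h$.
\end{Remark}

The last theorem of this section shows that the order of $\eta_0$, the symmetry of $h$ and the doubling of $v$ are all needed. It is proved in Examples \ref{ex:graph} and \ref{ex:orlicz}.

\begin{Theorem}\label{thm:sharp}
In each of the following situations there are laws $\mu\ne\nu$ whose three distance distributions coincide.
\begin{enumerate}
\item[(a)] Given $\alpha>0$ and $0<\eta<\min\{\alpha,1\}$: the space is packing-regular at all scales with $v(t)=t^\alpha$ and $A\le C_\alpha/\eta$, and $F_{XX}(t)=O(t^{\alpha-\eta})$.
\item[(b)] Given $\alpha>0$: the distance is Ahlfors $\alpha$-regular, satisfies the triangle inequality and $h(x,y)\le2h(y,x)$, and $F_{XX}(t)=O(t^\alpha\log^3(1/t))$.
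\item[(c)] Given $k\ge1$ and a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(z)=o(z^2)$ as $z\to\infty$: the distance is a volume-regular metric $h(x,y)=\gamma(|x-y|)$ on $\R^k$ with $\delta\equiv1$ that induces the usual topology, and the laws have continuous densities with $\int(\Psi(f)+\Psi(g))\,dx<\infty$.
\end{enumerate}
\end{Theorem}

By (a), for $v(t)=t^\alpha$ and large $A$, the supremum of the exponents that can replace $\eta_0$ in Theorem \ref{thm:main}(a) lies between $c_\alpha/A$ and $C_\alpha/A$. By (c) and Theorem \ref{thm:general}(b), square-integrability is the exact integrability condition for the class of all volume-regular metrics with $\delta\equiv1$ that induce the usual topology.

\section{Examples}\label{sec:ex}

We first apply the results to specific distances.

\begin{bsp}[Ahlfors regular spaces and singular laws]
Suppose that $(S,h)$ is separable and Ahlfors $\alpha$-regular, that is, some measure $m$ satisfies $ct^\alpha\le m(B_t(x))\le Ct^\alpha$ for all $x$ and $t\le2\epsilon$. Comparing volumes shows that it is packing-regular with $A=4^\alpha C/c$. This covers Carnot groups, self-similar sets with the open set condition, and every metric that is bi-Lipschitz equivalent to one of these or to the Euclidean metric. No smoothness of $h$ is required.

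For instance, let $h$ be bi-Lipschitz equivalent to the Euclidean metric on $\R^k$, and let the binary digits of the coordinates of $X_1\in[0,1]^k$ be independent Bernoulli variables with parameter $\vartheta\ne1/2$. This law is singular. Summing the squared masses of dyadic cubes gives $F_{XX}(t)=O(t^\beta)$ with $\beta=-k\log_2(\vartheta^2+(1-\vartheta)^2)$. For $\vartheta$ near $1/2$, condition \eqref{eq:introcond} holds, and the law is distinguished from all others.
\end{bsp}

\begin{bsp}[Canberra and Bray--Curtis distances]
Let $h(x,y)=\sum_i|x_i-y_i|/(|x_i|+|y_i|)$ on $\R^k$, with $0/0=0$. Points with different sign patterns in $\{-,0,+\}^k$ are at distance at least $1$. Within one pattern, $h=\sum_i\tanh(|u_i-u_i'|/2)$, where $u_i=\log|x_i|$ and $u_i'=\log|y_i|$ for the nonzero coordinates. Hence $2h\le\|u-u'\|_1$, and $\|u-u'\|_1\le3h$ if $h<1/2$. The Canberra metric is therefore packing-regular with $v(t)=t^k$, $A=4^k$ and $\epsilon=1/2$. It is volume-regular with $\delta(x)=\prod_i|x_i|$ \cite[Example 2]{BMP25}.

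For the Bray--Curtis dissimilarity $h=\|x-y\|_1/(\|x\|_1+\|y\|_1)$ on $(0,\infty)^k$, we pass to $d=2h/(1+h)$. This changes neither \eqref{eq:char} nor $\Delta_K$, and $d$ is a metric, the Steinhaus transform of the $\ell_1$-distance. On the $d$-ball of radius $1/2$ about $x$, all $\ell_1$-norms lie between $\|x\|_1/2$ and $2\|x\|_1$. So $d(y,y')$ is comparable there to $\|y-y'\|_1/\|x\|_1$, with absolute constants. Thus $d$ is packing-regular with $v(t)=t^k$ and volume-regular with $\delta(x)=\|x\|_1^k$.

Corollary \ref{cor:Lp} applies in both cases. If $\int(f^2+g^2)\delta\,dx<\infty$, then by \eqref{eq:young} so does Corollary \ref{cor:stab}, with $\beta=k$. The stability bounds of \cite{BMP25} exclude these distances because $\delta$ is unbounded.
\end{bsp}

\begin{bsp}[Entropic distance]
The distance $h(x,y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$ on $(0,\infty)^k$ is not symmetric. From $\log z\le z-1$ we get
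\[
\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le h(x,y)\le\sum_i\frac{(x_i-y_i)^2}{y_i}.
\]
Let $v(t)=t^{k/2}$. By the first inequality, balls shrink to their centers, and $\Phi,\Phi^*\le\delta v$ for $t\le1$ with $\delta(x)=4^k\prod_i(1+\sqrt{x_i})$. By the second, $\liminf\Phi/v>0$. Theorem \ref{thm:general}(b) gives \eqref{eq:char} for all densities in $L^2(\delta\,dx)$.
\end{bsp}

The remaining two examples prove Theorem \ref{thm:sharp}. The first places a finite graph at every scale, an idea that goes back to \cite{Dav71}.

\begin{bsp}[Proof of Theorem \ref{thm:sharp}(a) and (b)]\label{ex:graph}
Let $N_l=2^{\lfloor\alpha l\rfloor}$ and $Z=\prod_{l\ge1}\{1,\dots,N_l/N_{l-1}\}$. Give $Z$ the uniform product measure and the ultrametric $d(z,z')=2^{-l}$, where $l$ is the length of the longest common initial segment. A closed ball of radius $2^{-l}$ has measure $1/N_l\in[2^{-\alpha l},2^{1-\alpha l}]$.

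Let $V$ be a finite set, with numbers $e(a,a')\in\{1,2\}$ for $a\ne a'$ in $V$. On $S=\mathbb N_0\times V\times Z$ define
\[
h\bigl((j,a,z),(j',a',z')\bigr)=
\begin{cases}
2^{-j}d(z,z'),&j=j',\ a=a',\\
\min\{1,2^{-j}e(a,a')\},&j=j',\ a\ne a',\\
2^{-\min\{j,j'\}},&j\ne j'.
\end{cases}
\]
We call $j$ the level and $\{j\}\times\{a\}\times Z$ a cell.

To check $h(x,x'')\le h(x,x')+h(x',x'')$, let $j$ be the lowest level of the three points. Take as classes the cells of level $j$ and the union of all higher levels. Within a class, $h\le2^{-j}$. Between classes, $h$ lies in $[2^{-j},2^{1-j}]$ and depends only on the ordered pair of classes. If all three points share a class, it is a cell and the inequality holds. If $x'$ shares its class with exactly one of $x,x''$, the left side equals a term on the right. Otherwise the right side is at least $2^{1-j}$.

Let $m$ be uniform with mass $2^{-\alpha j}$ on each cell of level $j$. Consider a closed ball of radius $2^{-i}$, $i\ge0$, about a point of level $j$. If $i>j$, it lies in one cell and has measure $2^{-\alpha j}/N_{i-j}$. If $i\le j$, it contains a cell of level $i$ and meets no lower level. In both cases its measure lies between $2^{-\alpha i}$ and $C_\alpha|V|2^{-\alpha i}$. So $h$ is Ahlfors $\alpha$-regular. If $e$ is symmetric, then $h$ is a metric of diameter $1$, and comparing volumes gives packing-regularity at all scales with $A\le C_\alpha'|V|$.

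Let $\mu,\nu$ be uniform on each cell, with masses $\mu_{j,a}$ and $\nu_{j,a}$, and suppose that $\sigma=\mu-\nu$ gives every level mass zero. For $i\ge1$, the indicator of $\{h\le2^{-i}\}$ is constant on the product of two different levels, and on the square of any level $j>i$. These products contribute nothing to $\mu\otimes\sigma$, so
\begin{equation}\label{eq:cells}
(\mu\otimes\sigma)\{h\le2^{-i}\}=\sum_{j\le i}\sum_a\frac{\mu_{j,a}\sigma_{j,a}}{N_{i-j}}+\sum_{e(a,a')=1}\mu_{i,a}\sigma_{i,a'} .
\end{equation}
The values of $h$ are $0$ and $2^{-i}$, $i\ge0$. Hence $F_{XX}=F_{XY}$ if \eqref{eq:cells} vanishes for all $i\ge1$. We also have
\begin{equation}\label{eq:cellsF}
\Prob\bigl(h(X_1,X_2)\le2^{-i}\bigr)\le\Bigl(\sum_{j\ge i}\sum_a\mu_{j,a}\Bigr)^2+\sum_{j<i}\sum_a\frac{\mu_{j,a}^2}{N_{i-j}} .
\end{equation}
Below we specify $\mu$ and $\nu$ up to a common normalizing factor. Cells not mentioned have mass zero.

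\medskip\noindent\textbf{Part (a).}
Let $s=\alpha-\eta$ and $n=1+\lceil2/(2^\eta-1)\rceil\le5/\eta$. Take $V=\{\pm1,\dots,\pm n\}$, with $e(a,a')=1$ exactly when $a$ and $a'$ have opposite signs. Define $c_i>0$ by
\[
c_0=1,\qquad (n-1)c_i^2=\sum_{j<i}\frac{c_j^2}{N_{i-j}}\quad(i\ge1).
\]
Since $\sum_{l\ge1}2^{sl}/N_l\le2/(2^\eta-1)\le n-1$, induction gives $c_i^2\le2^{-si}$. Put $\mu_{j,a}=\nu_{j,-a}=c_j$ for $a>0$. Then \eqref{eq:cells} equals $n\sum_{j\le i}c_j^2/N_{i-j}-n^2c_i^2=0$. The isometry $a\mapsto-a$ exchanges $\mu$ and $\nu$, so $F_{YY}=F_{XX}=F_{XY}$. By \eqref{eq:cellsF}, $F_{XX}(t)=O(t^s)$.

\medskip\noindent\textbf{Part (b).}
Take $V=\{-1,0,1\}$, with $e(1,0)=e(0,-1)=1$ and $e=2$ otherwise. Let
\[
c_i=\frac{2^{-\alpha i/2}}{i+1},\qquad b_i=\frac1{c_i}\sum_{j\le i}\frac{c_j^2}{N_{i-j}}\le4(i+1)2^{-\alpha i/2}.
\]
Put $\mu_{j,1}=\nu_{j,-1}=c_j$ and $\mu_{j,0}=\nu_{j,0}=b_j$. Then \eqref{eq:cells} equals $\sum_{j\le i}c_j^2/N_{i-j}-b_ic_i=0$. The map $a\mapsto-a$ exchanges $\mu$ and $\nu$ and reverses the arguments of $h$, so again $F_{YY}=F_{XX}=F_{XY}$. The right side of \eqref{eq:cellsF} is $O(i^32^{-\alpha i})$. \qed
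\end{bsp}

\begin{bsp}[Proof of Theorem \ref{thm:sharp}(c)]\label{ex:orlicz}
We first construct densities for which the function $G$ of the Euclidean distance has zeros accumulating at the origin. We then fold the distance between consecutive zeros.

\medskip\noindent\textbf{The densities.}
Let $e$ be a unit vector, let $\zeta$ be a smooth probability density supported in $\{|x|<1/10\}$, and put
\[
u=\zeta(\cdot+e)-2\zeta+\zeta(\cdot-e),\qquad \Gamma(r)=\iint_{|x-y|<r}u(x)u(y)\,dx\,dy .
\]
Then $\Gamma(1/2)=6$, $\Gamma(3/2)=-2$ and $\Gamma=0$ on $[3,\infty)$. The autocorrelation of $u$ is bounded and continuous, so $\Gamma$ is $C^1$ with $|\Gamma'(r)|\le C_0r^{k-1}$ and $|\Gamma(r)|\le C_0r^k$. Let $M=2+C_0(3/2)^k$. For $\ell_0=1/10$ and $0<\ell_{j+1}\le\ell_j/10$, set
\[
u_j(x)=(M^j\ell_j^{-k})^{1/2}\,u\Bigl(\frac{x-3(j+1)e}{\ell_j}\Bigr),\qquad U(x)=\sum_{j\ge0}\bigl(u_j(x)-u_j(-x)\bigr).
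\]
The supports of the functions $u_j(\pm\,\cdot)$ are more than $2$ apart. If $\ell_j$ decreases fast enough, $U$ is integrable, and
\[
f=U_+/\|U_+\|_1,\qquad g=U_-/\|U_+\|_1=f(-\,\cdot)
\]
are distinct continuous densities. On the supports of $u_j(\pm\,\cdot)$ they are at most $z_j=C_1(M^j\ell_j^{-k})^{1/2}$. Here $C_1$ does not depend on $\ell_1,\ell_2,\dots$, because $\|U_+\|_1\ge\|u_0\|_1$. Hence
\[
\int\Psi(f)\,dx=\int\Psi(g)\,dx\le C_2\sum_jM^j\,\frac{\Psi(z_j)}{z_j^2},
\]
and we choose the $\ell_j$ so small that this is finite.

For $0<r\le1$, the quantity $(\sigma\otimes\sigma)\{|x-y|<r\}$ is a fixed positive multiple of
\[
\Lambda(r)=\sum_{i\ge0}M^i\ell_i^k\,\Gamma(r/\ell_i).
\]
For $r\ge\ell_j/2$, the terms with $i>j$ vanish. For $r\le3\ell_j/2$, those with $i<j$ add up to at most $C_0r^kM^j/(M-1)\le M^j\ell_j^k$ in absolute value. Therefore $\Lambda(\ell_j/2)\ge5M^j\ell_j^k$ and $\Lambda(3\ell_j/2)<0$. So $\Lambda$ has a zero $r_j\in(\ell_j/2,3\ell_j/2)$. These zeros satisfy $r_{j+1}<\ell_j/2$ and $r_{j+1}\le r_j/3$.

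\medskip\noindent\textbf{The metric.}
Let $\theta_j=\min\{1,\max\{0,\Lambda/\Lambda(\ell_j/2)\}\}$, and define continuous functions $\chi_j:[0,\infty)\to[0,1]$ by
\[
\chi_j=0\text{ on }[0,r_{j+1}],\quad \chi_j=\theta_j\text{ on }[r_{j+1},\tfrac{\ell_j}2],\quad \chi_j=|2\theta_j-1|\text{ on }[\tfrac{\ell_j}2,r_j],\quad \chi_j=1\text{ on }[r_j,\infty).
\]
On $[r_{j+1},r_j]$ we have $|\Lambda'|\le C_0r_j^{k-1}M^{j+2}$. Hence $\chi_j$ is $(L/r_j)$-Lipschitz with $L=M^3$. Put
\[
\kappa=\frac{2L}{2L+1},\qquad \gamma=(1-\kappa)\sum_{j\ge0}\kappa^j\chi_j,\qquad h(x,y)=\gamma(|x-y|).
\]
Then $\gamma(0)=0$, $\gamma=1$ on $[r_0,\infty)$, and
\[
\gamma=\kappa^{n+1}+(1-\kappa)\kappa^n\chi_n\in[\kappa^{n+1},\kappa^n]\qquad\text{on }[r_{n+1},r_n].
\]
For the triangle inequality it suffices to show $\gamma(c)\le\gamma(a)+\gamma(b)$ when $0<b\le a$ and $|c-a|\le b$. This is clear if $b\ge r_0$. If $r_{n+1}\le b<r_n$, then $\chi_j(a)=1$ for $j>n$. Since $\kappa\ge2/3$, we get
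\[
\gamma(c)-\gamma(a)\le(1-\kappa)L\sum_{j\le n}\kappa^j\frac{r_n}{r_j}\le(1-\kappa)L\kappa^n\sum_{i\ge0}(3\kappa)^{-i}\le2L(1-\kappa)\kappa^n=\kappa^{n+1}\le\gamma(b).
\]
So $h$ is a metric. For $\kappa^{n+1}<t\le\kappa^n$, the ball $B_t(x)$ lies between the Euclidean balls of radii $r_{n+1}$ and $r_n$ about $x$, and its volume does not depend on $x$. Thus $h$ induces the usual topology and is volume-regular with $\delta\equiv1$.

\medskip\noindent\textbf{The distance distributions.}
Let $\phi$ be continuous. Substituting $z=\Lambda(r)/\Lambda(\ell_j/2)$ on each side of $\ell_j/2$ gives
\[
\int_{r_{j+1}}^{r_j}\phi(\chi_j(r))\Lambda'(r)\,dr=\Lambda(\ell_j/2)\int_0^1\bigl(\phi(z)-\phi(|2z-1|)\bigr)\,dz=0 .
\]
So the restriction of $\sigma\otimes\sigma$ to $\{r_{j+1}\le|x-y|<r_j\}$ has image zero under $h$. The diagonal is a null set. On $\{|x-y|\ge r_0\}$ we have $h=1$, and this set has signed mass zero because $\sigma(\R^k)=0$ and $\Lambda(r_0)=0$. Hence $F_{XX}+F_{YY}=2F_{XY}$. The isometry $x\mapsto-x$ exchanges $f$ and $g$, so $F_{XX}=F_{YY}$, and all three distributions agree. \qed
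\end{bsp}

\section{Conclusion}\label{sec:concl}

For doubling metrics, the hypotheses of Theorem \ref{thm:BMP} can be replaced by a packing bound on the space and a bound on the lower tail of one distance distribution. That tail may be polynomially heavier than square-integrability allows. For fixed dimension $\alpha$, the admissible excess in the exponent is of exact order $1/A$. Within this range the characterization is stable, and it can be read off from a single negative moment.

Two questions remain. We have not determined how the optimal exponent depends on $\alpha$, and for particular metrics, such as norms, it is much larger than $\eta_0$. For asymmetric distances that satisfy the triangle inequality, Theorem \ref{thm:general} gives \eqref{eq:char} for square-integrable densities, while Theorem \ref{thm:sharp}(b) shows that it can fail when $F_{XX}(t)$ exceeds $t^\alpha$ by a power of the logarithm. The exact condition between these two is open.

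\end{document}
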